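\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Everywhere irrational populations]{Everywhere irrational populations and the limits of the correlation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caliari and Petri show that a random utility model (RUM) can be generated by a population with no rational member exactly when it satisfies their correlation bounds. We ask how far this extends if every member must be irrational on \emph{every} set of alternatives of a given size. All menus from a finite set are observed. If a RUM satisfies the bounds on each set of $m$ alternatives, it is generated by one population whose members are all irrational on every set of at least $m+2\log_2 m+1$ alternatives. A logarithmic loss is unavoidable. For large $m$ we construct a RUM that satisfies the same bounds, although in every population generating it most members are rational on some set of $m+(\frac13-o(1))\log_2 m$ alternatives. We also study the least uniform lower bound on binary choice probabilities that allows everyone to be irrational on all sets of size $m$, whatever the number of alternatives. As $m$ grows, it is asymptotically twice what the correlation bounds require. For triples it is $(3-\sqrt5)/2$ rather than $1/3$.
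\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords}: Stochastic choice, random utility, correlation bounds, Tur\'an systems.}

\noindent{\small\textbf{JEL Classification}: D01, D90, D91.}

\section{Introduction}

Aggregate choices that fit a random utility model (RUM) need not come from preference maximizers. \citet{CP} identify the RUMs that can be generated by a population in which nobody maximizes a preference. They are those that satisfy a family of linear inequalities, the \emph{correlation bounds}.

A single violation suffices to make a decision-maker irrational in this sense. The populations that Caliari and Petri construct for RUMs consist of people who depart from a preference in one menu, and each of them becomes rational once a suitable alternative is deleted. An analyst might therefore still hope that individuals maximize a preference over a large part of their options. We ask when aggregate data support this hope.

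Call aggregate choices \emph{$m$-irrational} if they can be generated by a population in which everyone is irrational on every set of $m$ alternatives. The correlation bounds must then hold on each such set. Conversely, if they hold, the theorem of Caliari and Petri supplies an irrational population for each set separately. The natural strengthening of their theorem is that one population serves all these sets at once. This is false.

\begin{example}\label{ex:main}
There are five alternatives. Two thirds of the decision-makers have a preference $P$, with best alternative $a$, and one third have the reverse preference. On any triple, the aggregate choices can be generated by three equally frequent irrational types. The table shows them for a triple with $a\,P\,x\,P\,y$.

\begin{center}
\begin{tabular}{c|cc|ccc}
\hline\hline
Menu & $P$ & reverse of $P$ & $c_1$ & $c_2$ & $c_3$\\
\hline
$axy$ & $a$ & $y$ & $y$ & $a$ & $a$\\
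$ax$ & $a$ & $x$ & $a$ & $x$ & $a$\\
$ay$ & $a$ & $y$ & $a$ & $a$ & $y$\\
$xy$ & $x$ & $y$ & $y$ & $x$ & $x$\\
\hline\hline
\end{tabular}
\end{center}

Suppose that one population generates the data and that everyone in it is irrational on every triple. Anyone who picks $a$ from $ax$, $ay$ and $axy$ is rational on $\{a,x,y\}$. So everyone rejects $a$ in at least one of these three menus. In each of them one third of the population rejects $a$, and hence the three groups do not overlap. As $x$ and $y$ were arbitrary, the four groups that reject $a$ in the four binary menus containing it are pairwise disjoint. Their total size is $4/3$, which is impossible.
\end{example}

Our main result, Theorem \ref{thm:main}, determines the order of magnitude of this failure when all menus are observed. A RUM that satisfies the correlation bounds on all sets of size $m$ is $M$-irrational for every $M\ge m+2\log_2m+1$, however many alternatives there are. The logarithm cannot be replaced by anything of smaller order. For large $m$ there is a RUM that satisfies the same bounds and yet forces a majority of decision-makers to be rational on sets of size $m+(\frac13-o(1))\log_2m$. In that example the data prove that most people are rational on a large set, but there is no given set of $m$ alternatives on which they prove that anyone is.

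The second part of the paper assumes only that every binary choice probability of the RUM is at least $\varepsilon$. The least $\varepsilon$ that guarantees the correlation bounds on sets of size $m$ is $1/(2^m-m-2)$. Theorem \ref{thm:threshold} shows that the least $\varepsilon$ that guarantees $m$-irrationality is asymptotically twice as large, and gives its exact value for $m=3$. Little heterogeneity is needed. If no binary choice probability of a RUM is below $0.5\%$, the data are compatible with everyone being irrational on every set of nine alternatives.

Finally, we show that the RUM hypothesis matters for the main result. Without it, the size of the sets may have to grow at least quadratically in $m$.

\subsection{Related Literature}

The closest work is \citet{CP}, whose framework we adopt. Their characterization is the case in which $m$ is the total number of alternatives. Their quantitative results concern the share of decision-makers who are irrational, whereas ours concern the sets on which each decision-maker is irrational. That erratic individuals can look rational in the aggregate was observed by \citet{becker}. In consumer theory, \citet{HS} bound the share of consumers who violate revealed preference, and \citet{IR} study stochastically rationalizable populations with non-rationalizable members. We know of no earlier results on representations that are irrational on all sets of a given size.

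Our proofs are connected with Tur\'an systems, which are families of $r$-sets with a member inside every $m$-set \citep{turan}; see \citet{pikhurko} for an overview. We borrow three ideas from that literature. One is to label points by binary vectors and select the sets whose labels sum to zero, as in \citet[Theorem 5.1]{sidorenko}. Another is to repair an unlikely failure with a second, smaller system, as in \citet{pikhurko}. The third is the Cauchy--Schwarz argument of Moon and Moser, extended to uniform hypergraphs by \citet{decaen}. We need an asymptotic version of it for sets of all sizes at once. Other Tur\'an problems with several edge sizes are studied by \citet{JL} and \citet{HP}.

Theorem \ref{thm:main} differs from these problems because each menu has its own probability, set by the RUM. This is the source of the logarithm: Theorem \ref{thm:threshold} shows that with a common probability the loss is asymptotically one alternative.

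\section{Preliminaries}\label{sec:prelim}

Let $X$ be a finite set of $N$ alternatives. A \emph{menu} is a subset of $X$ with at least two elements. Throughout, choices from all menus are observed. An \emph{$m$-set} is a subset of $X$ with $m$ elements, and $[k]=\{1,\dots,k\}$.

A \emph{stochastic choice function} $\rho$ assigns to each menu $A$ a probability distribution $\rho(\cdot,A)$ on $A$. A \emph{choice function} $c$ assigns to it an element $c(A)\in A$. A \emph{preference} $P$ is a strict linear order, and $c_P(A)$ is the $P$-best element of $A$. A choice function $c$ is \emph{rational on} $Y\subseteq X$ if there is a preference $P$ on $Y$ with $c(A)=c_P(A)$ for all menus $A\subseteq Y$. Otherwise it is \emph{irrational on} $Y$.

\subsection{Representations}

A probability distribution $\nu$ on choice functions \emph{represents} $\rho$ if $\rho(a,A)=\nu(\{c:c(A)=a\})$ for all $a$ and $A$. We think of $\nu$ as a population. We call $\rho$ a \emph{RUM} if it has a representation supported on the functions $c_P$.

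\begin{definition}
Let $m\ge3$. A stochastic choice function is \emph{$m$-irrational} if it has a representation in which every choice function in the support is irrational on every $m$-set.
\end{definition}

An $m$-irrational $\rho$ is also $M$-irrational for all $M\ge m$. The condition is vacuous if $m>N$.

\subsection{Correlation bounds}

For a set $Y$ with $|Y|\ge3$ and a preference $P$, let $\mathcal A_Y(P)$ consist of all menus contained in $Y$ except the pair formed by the two $P$-worst elements of $Y$. Put
\[
D_Y(P)=\sum_{A\in\mathcal A_Y(P)}\bigl[1-\rho(c_P(A),A)\bigr].
\]

\begin{definition}
A stochastic choice function satisfies the \emph{correlation bounds on $Y$} if $D_Y(P)\ge1$ for every preference $P$. It satisfies the \emph{correlation bounds of order $m$} if it satisfies them on every $m$-set.
\end{definition}

The first part rearranges Definition 3.1 of \citet{CP}. Their Theorem 3.4 states that the restriction of $\rho$ to the menus in $Y$ has a representation by irrational choice functions if and only if the correlation bounds hold on $Y$. In particular, every $m$-irrational $\rho$ satisfies the correlation bounds of order $m$.

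\section{One population for all sets}\label{sec:main}

Example \ref{ex:main} shows that the correlation bounds of order $m$ do not imply $m$-irrationality. We measure the gap by asking how much larger the sets must be.

\begin{definition}
Let $\mathsf M(m)$ be the least $M$ such that every RUM that satisfies the correlation bounds of order $m$, on any finite set of alternatives, is $M$-irrational.
\end{definition}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item For $m\ge3$, every RUM that satisfies the correlation bounds of order $m$ is $M$-irrational for $M=m+1+\lceil\log_2\binom m2\rceil$.
\item Let $h\ge9$ and $m\ge11h^28^h$ be integers. There is a RUM on a finite set that satisfies the correlation bounds of order $m$ and has the following property. In each of its representations, more than half of the decision-makers are rational on some set of $m+h-8$ alternatives. The set may depend on the decision-maker.
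\end{enumerate}
Consequently, as $m\to\infty$,
\[
\tfrac13\log_2m-\tfrac23\log_2\log_2m-O(1)\;\le\;\mathsf M(m)-m\;\le\;2\log_2m+1 .
\]
\end{theorem}

\noindent\emph{Proof (sketch).} The full proof is in Appendix \ref{app:main}. For (1), each decision-maker follows a preference $P$ on binary menus and departs from it on a random family of larger menus. That family must have a member inside every $M$-set with certainty. The correlation bounds provide a pair of alternatives in the set that is reversed with probability at least $2^{-k}$, for some $k$ such that more than $k$ further alternatives lie below the better of the two. We label alternatives by random binary vectors. Any $k+1$ vectors of length $k$ have a nonempty subfamily with sum zero, although each given subfamily has sum zero with probability only $2^{-k}$. Adding this subfamily to the pair produces the required menu.

For (2), we build a RUM in which the departures needed for a correlation bound are spread over many alternatives $x_1,\dots,x_T$, each contributing little. Given a decision-maker, we assemble a set from the bottom upwards. Whenever she departs from the majority preference at $x_t$, we delete a few alternatives just below $x_t$, which very likely removes the offending menus. We then add the same number just above $x_t$. A population could defeat this search by concentrating later departures on the sets that such repairs produce. We show that it cannot do so, because a typical menu contains only half of the set and reveals almost nothing about where repairs were made.

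\medskip

For a given RUM, the theorem says that the correlation bounds nearly determine how much individual rationality the data guarantee.

\begin{corollary}\label{cor:index}
For a RUM $\rho$, let $m^*$ be the least $m\ge3$ for which the correlation bounds of order $m$ hold, and let $M^*$ be the least $M\ge3$ for which $\rho$ is $M$-irrational. Then $m^*\le M^*\le m^*+2\log_2m^*+1$.
\end{corollary}

\section{Uniformly heterogeneous random utility models}\label{sec:uniform}

In the RUM of Theorem \ref{thm:main}(2), disagreement varies greatly across pairs of alternatives. Sharper results are available when heterogeneity is described by one number.

\begin{definition}
Let $0<\varepsilon\le\frac12$. A RUM is \emph{$\varepsilon$-heterogeneous} if $\rho(a,\{a,b\})\ge\varepsilon$ for all distinct $a$ and $b$. Let $\tau_m$ be the infimum of those $\varepsilon$ for which every $\varepsilon$-heterogeneous RUM, on any finite set of alternatives, is $m$-irrational.
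\end{definition}

In a RUM, enlarging a menu cannot raise the choice probability of an alternative already in it. So $\varepsilon$-heterogeneity gives $1-\rho(a,A)\ge\varepsilon$ for every menu $A$ and every $a\in A$. For an $m$-set $Y$, the sum $D_Y(P)$ has $2^m-m-2$ terms. Hence the correlation bounds of order $m$ hold as soon as $\varepsilon$ is at least
\[
\lambda_m=\frac1{2^m-m-2}.
\]
No smaller value works. To see this, let $\rho^\varepsilon$ be the RUM with weight $1-\varepsilon$ on a preference $P$ and weight $\varepsilon$ on its reverse. It is $\varepsilon$-heterogeneous and has $D_Y(P)=\varepsilon/\lambda_m$. Thus $\lambda_m$ is the threshold for treating the $m$-sets one at a time, and $\tau_m$ is the threshold for treating them together.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item $\tau_3=(3-\sqrt5)/2$, and the infimum is attained.
\item For $m\ge7$, every $\varepsilon$-heterogeneous RUM with $\varepsilon\ge1/(2^{m-1}-54)$ is $m$-irrational.
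\item $\tau_m/\lambda_m\to2$ as $m\to\infty$.
\end{enumerate}
The lower bounds in \textup{(1)} and \textup{(3)} are given by the two-preference RUMs $\rho^\varepsilon$ on sufficiently many alternatives.
\end{theorem}

\begin{proof}
See Appendix \ref{app:threshold}.
\end{proof}

For all large $m$ we therefore have $\lambda_m<\tau_m\le\lambda_{m-1}$, and $\tau_m/\lambda_{m-1}\to1$. In this sense, insisting on one population costs exactly one alternative.

The theorem applies directly to the Logit model, in which $\rho(a,A)=u(a)/\sum_{b\in A}u(b)$ for a positive function $u$. If $u(a)\le Ru(b)$ for all $a$ and $b$, this RUM is $1/(1+R)$-heterogeneous.

\begin{corollary}
A Logit model with $u(a)\le Ru(b)$ for all $a,b$ is $3$-irrational if $R\le(1+\sqrt5)/2$. For $m\ge7$, it is $m$-irrational if $R\le2^{m-1}-55$.
\end{corollary}

\section{Discussion: the role of stochastic rationality}

Theorem 3.4 of \citet{CP} holds for every stochastic choice function, whether or not it is a RUM. Theorem \ref{thm:main}(1) does not.

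\begin{proposition}\label{prop:nonrum}
For every $m\ge4$ there is a stochastic choice function that satisfies the correlation bounds of order $m$ and is not $\bigl(\binom m2-1\bigr)$-irrational.
\end{proposition}

\begin{proof}
See Appendix \ref{app:nonrum}.
\end{proof}

In this example, people disagree only on binary menus. Under a RUM that cannot happen: whoever rejects $a$ in favor of $b$ also rejects $a$ in every menu containing both. Disagreement about one pair therefore reappears in exponentially many menus, and a representation can assign the departures in these menus to different people. Stochastic rationality thus supplies the very room that makes individual irrationality easy to spread.

\section{Concluding remarks}

For RUMs observed on all menus, the correlation bounds control more than the existence of one violation per person. Up to an additive logarithmic term, they determine the smallest size at which everyone can be irrational on all sets, and in the worst case a term of this order is needed.

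We have not determined the coefficient of the logarithm in Theorem \ref{thm:main}; our bounds are $1/3$ and $2$. The lower bound is asymptotic and uses many alternatives, although Example \ref{ex:main} shows that some loss already occurs with five. The exact value of $\tau_m$ for $m\ge4$ also remains open.

\appendix

\section{Auxiliary results}

\subsection{Constructing representations}

We use the supply--demand theorem \citep{gale} in the following form. Let $p$ and $q$ be probability distributions on the two sides of a finite bipartite graph. There is a joint distribution supported on the edges, with marginals $p$ and $q$, if and only if the $p$-mass of every set of left vertices is at most the $q$-mass of its neighbors.

\begin{lemma}\label{lem:complete}
Let $c$ be a random choice function on the binary menus, with choice probabilities given by $\rho$. For each menu $A$ with $|A|\ge3$, let $\varphi(A)$ be a random element of $A\cup\{*\}$ on the same probability space. Suppose that
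\[
\Pr[\varphi(A)=a]\le1-\rho(a,A)\qquad\text{for all }a\in A .
\]
Then $c$ can be extended to a random choice function on all menus whose distribution represents $\rho$, and such that almost surely $c(A)\ne\varphi(A)$ whenever $|A|\ge3$.
\end{lemma}

\begin{proof}
Fix $A$. Join $a\in A\cup\{*\}$ on the left to $b\in A$ on the right when $a\ne b$. Give the left side the distribution of $\varphi(A)$ and the right side $\rho(\cdot,A)$. Every nonempty set of left vertices is adjacent to all of $A$, except the singletons $\{a\}$ with $a\in A$. For these the required inequality is the hypothesis. So there is a joint distribution supported on the edges. Draw $c(A)$ from its conditional distribution given $\varphi(A)$, with fresh randomness for each $A$.
\end{proof}

\begin{lemma}\label{lem:mark}
Let $\rho$ be a RUM. Suppose that for every preference $P$ there is a random family $\F_P$ of menus, each with at least three elements, such that
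\begin{enumerate}
\item[(i)] $\Pr[A\in\F_P]\le1-\rho(c_P(A),A)$ for every menu $A$, and
\item[(ii)] with probability one, every $M$-set contains a member of $\F_P$.
\end{enumerate}
Then $\rho$ is $M$-irrational.
\end{lemma}

\begin{proof}
Draw $P$ from a distribution $\mu$ on preferences that generates $\rho$, and then draw $\F_P$. Let $c=c_P$ on binary menus. Let $\varphi(A)=c_P(A)$ if $A\in\F_P$, and $\varphi(A)=*$ otherwise. By (i),
\[
\Pr[\varphi(A)=a]\le\sum_{P:\,c_P(A)=a}\mu(P)\,[1-\rho(a,A)]\le1-\rho(a,A).
\]
Extend $c$ by Lemma \ref{lem:complete}. Because of the binary choices, the only preference that could rationalize $c$ on an $M$-set $Y$ is the restriction of $P$. By (ii), $Y$ contains a menu $A$ with $c(A)\ne c_P(A)$. So $c$ is irrational on $Y$.
\end{proof}

\subsection{Checking the correlation bounds}

The next lemma is a variant of an observation in Section 8.2 of \citet{CP}.

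\begin{lemma}\label{lem:majority}
Suppose that $\rho(c_P(A),A)\ge\frac12$ for every menu $A$. If $D_Y(P)\ge1$, then the correlation bounds hold on $Y$.
\end{lemma}

\begin{proof}
Let $P'$ be a preference on $Y$. If $P'$ and $P$ put the same alternatives in each of the top $|Y|-2$ positions of $Y$, then $D_Y(P')=D_Y(P)$. Otherwise let $i\le|Y|-2$ be the first position at which they differ, occupied by $a$ under $P'$ and by $b$ under $P$. Let $L$ be $Y$ without its top $i-1$ elements. Then $L$ and $\{a,b\}$ are distinct members of $\mathcal A_Y(P')$. From both menus $P'$ picks $a$ and $P$ picks $b$. Each therefore contributes at least $\frac12$ to $D_Y(P')$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{A logarithmic loss is sufficient}

Write $e(a,b)=\rho(b,\{a,b\})$. In a RUM, $a$ is rejected from $A$ exactly when some other element of $A$ is preferred to it. Hence
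\begin{equation}\label{eq:sandwich}
\max_{b\in A\setminus\{a\}}e(a,b)\;\le\;1-\rho(a,A)\;\le\sum_{b\in A\setminus\{a\}}e(a,b).
\end{equation}
Fix a preference $P$. We construct the family $\F_P$ required by Lemma \ref{lem:mark}.

For a menu $A$, let $a(A)=c_P(A)$. Let $b(A)$ maximize $e(a(A),\cdot)$ over the rest of $A$, with ties broken by $P$. If $e(a,b)>0$, put $k(a,b)=\lceil\log_2(1/e(a,b))\rceil$. Give each $x\in X$ an independent sequence $v_x$ of fair bits, and add sequences coordinatewise modulo $2$. A menu $A$ with $|A|\ge3$, $a=a(A)$ and $b=b(A)$ belongs to $\F_P$ if $e(a,b)>0$ and
\[
\text{the first $k(a,b)$ coordinates of }\sum_{x\in A\setminus\{a,b\}}v_x\text{ are zero.}
\]
The sum is nonempty, so this event has probability $2^{-k(a,b)}\le e(a,b)$. Condition (i) follows from the left inequality in \eqref{eq:sandwich}.

For (ii), list an $M$-set as $y_1,\dots,y_M$ from $P$-best to $P$-worst. For $i<j\le m$, exactly $2^{m-i-1}$ menus in $\{y_1,\dots,y_m\}$ have best element $y_i$ and contain $y_j$. The correlation bound on this $m$-set and the right inequality in \eqref{eq:sandwich} give
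\[
1\le\sum_{1\le i<j\le m}2^{m-i-1}e(y_i,y_j).
\]
Choose $i<j$ whose term is at least $1/\binom m2$. Let $L=\{y_i,\dots,y_M\}$, $a=y_i$ and $b=b(L)$. Since $e(a,b)\ge e(y_i,y_j)>0$,
\[
k(a,b)\le m-i-1+\Bigl\lceil\log_2\tbinom m2\Bigr\rceil=M-i-2 .
\]
The set $L\setminus\{a,b\}$ has $M-i-1$ elements. Their labels, cut to the first $k(a,b)$ coordinates, are therefore linearly dependent over $\mathbb F_2$. Let $S\subseteq L\setminus\{a,b\}$ be a nonempty set on which the cut labels sum to zero, and let $A=S\cup\{a,b\}$. As $\{a,b\}\subseteq A\subseteq L$, we have $a(A)=a$ and $b(A)=b$. Thus $A\in\F_P$, and Lemma \ref{lem:mark} proves part (1). \qed

\subsection{A logarithmic loss is necessary}

\noindent\emph{Idea of the proof.} Step 1 defines a core set $W$ and a family of admissible subsets of it. Each admissible set is padded to size $m+h-8$ with alternatives of its own. Step 2 verifies the correlation bounds. Step 3 describes a random search for an admissible set on which a given decision-maker is rational. Step 4 bounds the probability that the search meets any given menu, by a quantity that does not depend on the decision-maker. Step 5 concludes.

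\medskip
\noindent\textbf{Step 1: the RUM.} Put
\[
s=h-8,\qquad M=m+s,\qquad T=2^h,\qquad n=h+4h^2T^2 .
\]
Let $W$ consist of disjoint blocks $W_1,\dots,W_T$, each of size $n+h$, and $T$ further alternatives $x_1,\dots,x_T$. Order $W$ from worst to best as
\[
W_1,\ x_1,\ W_2,\ x_2,\ \dots,\ W_T,\ x_T,
\]
with any order inside the blocks. Since $|W|=T(n+h+1)\le5h^2T^3$, we have $m\ge2|W|+10$.

Let $j_0=0$. A set $B\subseteq W$ has \emph{pattern} $(j_1,\dots,j_T)\in\{0,1\}^T$ if it contains every $x_t$ and
\[
|B\cap W_t|=n+hj_{t-1}-hj_t\qquad\text{for all }t\in[T].
\]
It then has $d_t-hj_t$ elements below $x_t$, where $d_t=tn+t-1$. Call $B$ \emph{admissible} if it has a pattern with $\sum_tj_t\le T/2$.

For each admissible $B$, take a set $Z_B$ of $M-|B|$ new alternatives, these sets being pairwise disjoint. Put $Y_B=B\cup Z_B$ and $X=W\cup\bigcup_BZ_B$. Let $P_0$ be a preference that extends the order on $W$ and ranks all new alternatives above $W$. The RUM $\rho$ is the following mixture.
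\begin{itemize}
\item For each $t\in[T]$, weight $\alpha_t=2^{-d_t-5}$ goes to the preference $P_t$ obtained from $P_0$ by moving $x_t$ to the bottom.
\item For each admissible $B$, weight $2^{2-m}$ goes to the preference $Q_B$ that ranks $X\setminus Y_B$ above $Y_B$ and agrees with $P_0$ within each of these two sets.
\item The remaining weight goes to $P_0$.
\end{itemize}
There are at most $2^{|W|}$ admissible sets. So the total weight $\kappa$ of the preferences $Q_B$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\le2^{|W|+2-m}\le2^{-|W|-8}\le\min_t\alpha_t .
\end{equation}
Also $\sum_t\alpha_t\le1/32$. The weight of $P_0$ thus exceeds $\frac12$.

\medskip
\noindent\textbf{Step 2: the correlation bounds of order $m$ hold.} Let $Y$ be an $m$-set. By Lemma \ref{lem:majority}, it suffices to show that $D_Y(P_0)\ge1$. Since $m>|W|$, the $P_0$-best element $z$ of $Y$ lies in some $Z_B$.

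\emph{Case 1: there is $y\in Y\setminus Y_B$.} Then $Q_B$ ranks $y$ above $z$. The $2^{m-2}$ menus in $Y$ that contain $y$ and $z$ all belong to $\mathcal A_Y(P_0)$, and each contributes at least $2^{2-m}$. Hence $D_Y(P_0)\ge1$.

\emph{Case 2: $Y\subseteq Y_B$.} Then $Y$ omits $s$ elements of $Y_B$. At least $T/2-s\ge T/4$ indices $t$ satisfy $x_t\in Y$ and have $j_t=0$ in the pattern of $B$. For such $t$, at least $d_t-s\ge2$ elements of $Y$ lie below $x_t$. So at least $2^{d_t-s}-1\ge2^{d_t-s-1}$ menus of $\mathcal A_Y(P_0)$ have best element $x_t$. Because of $P_t$, each contributes at least $\alpha_t$. Hence
\[
D_Y(P_0)\ge\frac T4\cdot2^{-s-6}=1 .
\]

\medskip
\noindent\textbf{Step 3: the search.} Let $c$ be drawn from an arbitrary representation of $\rho$. Call a menu $A$ a \emph{departure} if $c(A)\ne c_{P_0}(A)$. The probability of this event is $1-\rho(c_{P_0}(A),A)$, whatever the representation. Let $\mathcal A_t$ be the collection of menus contained in $W$ whose $P_0$-best element is $x_t$. The construction has three consequences.
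\begin{enumerate}
\item[(a)] A menu $A\subseteq Y_B$ that meets $Z_B$ is a departure with probability zero. Indeed, its $P_0$-best element lies in $Z_B$. This element remains best under every $P_t$ and under $Q_B$. It also remains best under $Q_{B'}$ for $B'\ne B$, because $Z_B\subseteq X\setminus Y_{B'}$.
\item[(b)] A menu in $\mathcal A_t$ is a departure with probability at most $\alpha_t+\kappa\le2\alpha_t$.
\item[(c)] A menu contained in $W$ that lies in no $\mathcal A_t$ is a departure with probability at most $\kappa$.
\end{enumerate}

Given $c$, start with $B_0=\emptyset$ and $j_0=0$. For $t=1,\dots,T$, do the following, using fresh randomness for each draw.
\begin{itemize}
\item Draw a uniformly random subset $U_t\subseteq W_t$ of size $n+hj_{t-1}$.
\item Let $G_t$ be the number of departures in $\mathcal A_t$ contained in $B_{t-1}\cup U_t\cup\{x_t\}$. Set $j_t=1$ if $G_t>0$, and $j_t=0$ otherwise.
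\item Draw a uniformly random subset $V_t\subseteq U_t$ of size $|U_t|-hj_t$, and put $B_t=B_{t-1}\cup V_t\cup\{x_t\}$.
\item Let $G'_t$ be the number of departures in $\mathcal A_t$ contained in $B_t$.
\end{itemize}
The final set $B_T$ has pattern $(j_1,\dots,j_T)$. Note that $G'_t=0$ whenever $j_t=0$.

\medskip
\noindent\textbf{Step 4: the search meets few departures.} We claim that for every $t$,
\begin{equation}\label{eq:claim}
\E[G_t]\le\tfrac18\qquad\text{and}\qquad\E[2^{hj_t}G'_t]\le\tfrac18 .
\end{equation}
For $0\le k\le n+h$, define
\[
g(k)=\max_{r\in\{n-h,\,n,\,n+h\}}2^{n-r}\binom rk\Big/\binom{n+h}k ,
\]
where $\binom rk=0$ if $k>r$. Fix $u\in[T]$ and $S\subseteq W_u$ with $|S|=k$. Let $\E_u$ denote expectation conditional on $c$ and on all draws before stage $u$. We first show that
\begin{equation}\label{eq:onestep}
\E_u\bigl[2^{n-|U_u|}\one\{S\subseteq U_u\}\bigr]\le g(k),\qquad
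\E_u\bigl[2^{n-|V_u|}\one\{S\subseteq V_u\}\bigr]\le g(k).
\end{equation}
The conditioning fixes $r_0=|U_u|\in\{n,n+h\}$. If $k>r_0$, both expectations are zero. Otherwise $S\subseteq U_u$ has probability $\binom{r_0}k/\binom{n+h}k$, which gives the first inequality. Condition further on any value of $U_u$ that contains $S$. This fixes $r=|V_u|\in\{r_0,r_0-h\}$, and $S\subseteq V_u$ then has probability $\binom rk/\binom{r_0}k$. So the second expectation is at most
\[
\frac{\binom{r_0}k}{\binom{n+h}k}\;\max_{r\in\{r_0,\,r_0-h\}}2^{n-r}\frac{\binom rk}{\binom{r_0}k}\le g(k).
\]

The exponents in \eqref{eq:onestep} telescope:
\[
\sum_{u<t}(n-|V_u|)+(n-|U_t|)=0,\qquad\sum_{u\le t}(n-|V_u|)=hj_t .
\]
For $A\in\mathcal A_t$, put $w(A)=\prod_{u\le t}g(|A\cap W_u|)$. Apply \eqref{eq:onestep} with $S=A\cap W_u$, successively for $u=t,t-1,\dots,1$. This gives
\begin{equation}\label{eq:weights}
\begin{aligned}
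\Pr\bigl[A\subseteq B_{t-1}\cup U_t\cup\{x_t\}\bigm|c\bigr]&\le w(A),\\
\E\bigl[2^{hj_t}\one\{A\subseteq B_t\}\bigm|c\bigr]&\le w(A).
\end{aligned}
\end{equation}
Whether $A$ is a departure depends only on $c$, and $w(A)$ does not depend on $c$. By \eqref{eq:weights} and (b), both expectations in \eqref{eq:claim} are therefore at most $2\alpha_t\sum_{A\in\mathcal A_t}w(A)$.

It remains to bound this sum. Let $p_r(k)=2^{-r}\binom rk$ and\footnote{Sums of this kind measure how hard it is to tell the members of a family of distributions apart. They are familiar from universal coding \citep{shtarkov}.}
\[
\gamma=\sum_k\max\{p_{n-h}(k),\,p_n(k),\,p_{n+h}(k)\}.
\]
A menu in $\mathcal A_t$ is specified by a subset of $\{x_1,\dots,x_{t-1}\}$ and a subset of each of $W_1,\dots,W_t$. Therefore
\[
\sum_{A\in\mathcal A_t}w(A)\le2^{t-1}\Bigl(\sum_k\tbinom{n+h}kg(k)\Bigr)^t=2^{t-1}(2^n\gamma)^t=2^{d_t}\gamma^t .
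\]
We have $p_{r+1}(k)-p_r(k)=\frac12[p_r(k-1)-p_r(k)]$, and $p_r$ is unimodal. So the total variation distance between $p_r$ and $p_{r+1}$ is $\frac12\max_kp_r(k)\le1/(2\sqrt r)$. Now $\gamma-1$ is at most the sum of the distances from $p_n$ to $p_{n-h}$ and to $p_{n+h}$. Hence
\[
\gamma\le1+\frac{h}{\sqrt{n-h}}=1+\frac1{2T},\qquad\text{and so}\qquad\gamma^t\le e^{1/2}<2 .
\]
Both expectations in \eqref{eq:claim} are thus at most $4\alpha_t2^{d_t}=\frac18$.

\medskip
\noindent\textbf{Step 5: conclusion.} The search can fail in three ways.
\begin{itemize}
\item $B_T$ is not admissible. By \eqref{eq:claim}, $\E[\sum_tj_t]\le T/8$. By Markov's inequality, this failure has probability at most $\frac14$.
\item $B_T$ contains a departure in some $\mathcal A_t$, that is, $G'_t>0$ for some $t$. As $G'_t$ vanishes unless $j_t=1$, \eqref{eq:claim} gives $\E[G'_t]\le2^{-h}/8$. This failure has probability at most $T2^{-h}/8=\frac18$.
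\item $W$ contains a departure that lies in no $\mathcal A_t$. By (c) and \eqref{eq:kappa}, this has probability at most $2^{|W|}\kappa\le2^{-8}$.
\end{itemize}
These bounds sum to less than $\frac12$. If none of the failures occurs, $B=B_T$ is admissible and contains no departure. By (a), $Y_B$ then almost surely contains no departure either. So with probability greater than $\frac12$, the choice function $c$ is rationalized by $P_0$ on some $M$-set. This proves part (2). \qed

\medskip

The final display of the theorem follows. The upper bound uses $\lceil\log_2\binom m2\rceil\le2\log_2m$. For the lower bound, take the largest $h$ with $11h^28^h\le m$. Then $h\ge\frac13\log_2m-\frac23\log_2\log_2m-O(1)$, and part (2) gives $\mathsf M(m)>m+h-8$ for large $m$.

\section{Other proofs omitted from the main text}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\noindent\emph{Part (1).} For $0<\varepsilon\le\frac12$, the inequality $(1-\varepsilon)^2\le\varepsilon$ holds exactly when $\varepsilon\ge(3-\sqrt5)/2$.

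Suppose it holds, and let $\rho$ be $\varepsilon$-heterogeneous. Draw the choices from the binary menus independently according to $\rho$. For a triple $A$, let $\varphi(A)$ be the element that is chosen over both of the others, if there is one. In all other cases let $\varphi(A)=*$. Then
\[
\Pr[\varphi(A)=a]\le(1-\varepsilon)^2\le\varepsilon\le1-\rho(a,A),
\]
so Lemma \ref{lem:complete} applies. If the resulting $c$ were rational on a triple $A$, we would have $c(A)=\varphi(A)$. Hence $\rho$ is $3$-irrational.

Conversely, suppose that $\rho^\varepsilon$ on $r+1$ alternatives is $3$-irrational, and draw $c$ from a representation that shows this. Let $a$ be the $P$-best alternative. For $x\ne a$, the event $E_x=\{c(\{a,x\})=a\}$ has probability $1-\varepsilon$. For $x\ne y$, on $E_x\cap E_y$ we must have $c(\{a,x,y\})\ne a$. So $\Pr[E_x\cap E_y]\le\varepsilon$. If $J$ counts the events $E_x$ that occur, then
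\[
r^2(1-\varepsilon)^2=(\E J)^2\le\E[J^2]\le r+r^2\varepsilon .
\]
When $(1-\varepsilon)^2>\varepsilon$, this fails for large $r$.

\medskip
\noindent\emph{Part (2).} Let $q=2^{m-1}-1$. Give each alternative $x$ a uniform nonzero vector $v_x\in\mathbb F_2^{m-1}$ and a uniform vector $v'_x\in\mathbb F_2^{m-3}$, all independent. A menu $A$ with $3\le|A|\le m$ belongs to $\F$ if one of the following holds:
\begin{enumerate}
\item[(a)] $\sum_{x\in A}v_x=0$, and no nonempty proper subset of $A$ has this property;
\item[(b)] there are distinct $x,y\in A$ with $v_x=v_y$ and $\sum_{z\in A\setminus\{x,y\}}v'_z=0$.
\end{enumerate}

On any $m$-set $Y$, the vectors $v_x$ are linearly dependent. Take a minimal nonempty subset on which they sum to zero. It has at least two elements. If it has at least three, it satisfies (a). Otherwise it is a pair $\{x,y\}$ with $v_x=v_y$. The $m-2$ vectors $v'_z$ with $z\in Y\setminus\{x,y\}$ are also dependent, so some subset of $Y$ satisfies (b). Thus every $m$-set contains a member of $\F$.

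Now fix $A$ with $3\le|A|=k\le m$ and list its elements. Event (a) requires that the first $k-2$ vectors be independent, that the next avoid the $2^{k-2}-1$ nonzero vectors in their span, and that the last equal the sum of the others. Event (b) has probability at most $\binom k2q^{-1}2^{3-m}\le2k(k-1)/q^2$. Hence
\[
\Pr[A\in\F]\le\frac1q\Bigl(1-\frac{2^{k-2}-1}q\Bigr)+\frac{2k(k-1)}{q^2}
\le\frac1q+\frac{53}{q^2}\le\frac1{q-53}\le\varepsilon .
\]
The second inequality holds because $2k(k-1)-2^{k-2}+1$ has maximum $53$ over the integers $k\ge3$, attained at $k=7$. Since $\varepsilon\le1-\rho(a,A)$ for all $a\in A$, Lemma \ref{lem:mark} applies with $\F_P=\F$ for every $P$.

\medskip
\noindent\emph{Part (3).} Part (2) gives $\limsup_m\tau_m/\lambda_m\le2$. For the other direction, fix $\theta\in(0,1)$ and put $\varepsilon=\theta2^{1-m}$. It suffices to show that, for large $m$ and then large $N$, the RUM $\rho^\varepsilon$ is not $m$-irrational.

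Suppose that it is, and draw $c$ from a representation that shows this. Draw $x_1,\dots,x_m$ uniformly from $X$, independently of each other and of $c$. Call $I\subseteq[m]$ \emph{marked} if $\{x_i:i\in I\}$ is a menu on which $c$ and $c_P$ differ. Each $I$ is marked with probability at most $\varepsilon$. Call $I$ \emph{clean} if it has no marked subset, and let $f_k=\Pr[[k]\text{ is clean}]$. If $[m]$ is clean and the $x_i$ are distinct, then $c$ is rational on an $m$-set. Hence
\begin{equation}\label{eq:fm}
f_m\le\tbinom m2/N .
\end{equation}
Union bounds give
\begin{equation}\label{eq:union}
f_k\ge1-\varepsilon2^k,\qquad f_{k-1}-f_k\le\varepsilon2^{k-1}.
\end{equation}
In particular, $f_k\ge1-\theta$ for $k\le m-1$. So we may define $y_k=1-f_k/f_{k-1}$ for $1\le k\le m$. We show that $y_k$ can do little more than double at each step.

Fix $1\le k\le m-1$. By symmetry,
\[
\Delta=\Pr\bigl[[k]\text{ is clean and }[k+1]\setminus\{i\}\text{ is not}\bigr]
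\]
is the same for all $i\in[k]$. We bound it from both sides.

Let $\pi$ be the probability that $[k]$ is clean, conditional on $c,x_1,\dots,x_{k-1}$. It has mean $f_k$ and vanishes unless $[k-1]$ is clean. By conditional independence and the Cauchy--Schwarz inequality, $[k]$ and $[k+1]\setminus\{k\}$ are both clean with probability $\E[\pi^2]\ge f_k^2/f_{k-1}$. Thus $\Delta\le f_ky_k$.

Next, let $E$ be the event that $[k]$ is clean and $[k+1]$ is not. It has probability $f_ky_{k+1}$. On $E$, choose a marked set $S\cup\{k+1\}$ with $S\subseteq[k]$. For each $i\in[k]\setminus S$, the set $[k+1]\setminus\{i\}$ is not clean. Averaging over $i$ gives
\[
\Delta\ge\E\Bigl[\one_E\Bigl(1-\frac{|S|}k\Bigr)\Bigr]
\ge\frac{f_ky_{k+1}}2-\varepsilon\sum_{S'\subseteq[k]}\Bigl(\frac{|S'|}k-\frac12\Bigr)^+
\ge\frac{f_ky_{k+1}}2-\frac{\varepsilon2^k}{4\sqrt k}.
\]
The last step uses that, for a uniform subset $S'$ of $[k]$, the variable $|S'|/k-\frac12$ is symmetric with standard deviation $1/(2\sqrt k)$.

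Put $z_k=y_k/(\varepsilon2^{k-1})$. The two bounds on $\Delta$ yield
\[
z_{k+1}\le z_k+\frac1{2(1-\theta)\sqrt k}.
\]
Let $\ell=\lfloor\log_2m\rfloor$. By \eqref{eq:union}, $z_{m-\ell}\le1/f_{m-\ell-1}\le1/(1-2^{-\ell})$. Therefore
\[
z_m\le\frac1{1-2^{-\ell}}+\frac{\ell}{2(1-\theta)\sqrt{m-\ell}} .
\]
The right side does not depend on $N$ and tends to $1$ as $m\to\infty$. For large $m$ we obtain $y_m=\theta z_m\le(1+\theta)/2$, and so
\[
f_m=f_{m-1}(1-y_m)\ge(1-\theta)^2/2 .
\]
This contradicts \eqref{eq:fm} when $N$ is large. \qed

\subsection{Proof of Proposition \ref{prop:nonrum}}\label{app:nonrum}

Let $r=\binom m2-1$ and fix a preference $P$. From each binary menu, let $\rho$ select the $P$-worse element with probability $1/r$. From each larger menu, let it select the $P$-best element with certainty. Then $D_Y(P)=1$ for every $m$-set $Y$. By Lemma \ref{lem:majority}, the correlation bounds of order $m$ hold.

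Every representation has in its support a choice function $c$ that differs from $c_P$ on at most $\binom N2/r$ binary menus and on no other menu. These binary menus form a graph on $X$ with average degree at most $(N-1)/r$. By Tur\'an's theorem, a graph on $N$ vertices with average degree $d$ has an independent set of size at least $N/(1+d)$. Here this bound exceeds $r-1$ for large $N$. So $c$ agrees with $c_P$ on all menus in some $r$-set, and $\rho$ is not $r$-irrational. \qed

\end{document}
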